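# SUMS OF LIPSCHITZ PSEUDO-MONOTONE BIFUNCTIONS: POLYNOMIAL ORACLE COMPLEXITY FOR TWO SUMMANDS, EXPONENTIAL FOR THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems on a closed convex set of diameter at most one in a Hilbert space. The bifunction is a sum of separately accessible, 1-Lipschitz, pseudo-monotone bifunctions that are convex in the second argument. We assume no monotonicity of the sum, no weak continuity and no dual solution. For two summands, we find an $\varepsilon$-solution by approximately solving $\tilde O(\varepsilon^{-4})$ problems for a single summand, in any dimension. In $\mathbb R^n$, the same algorithm can be run with $\tilde O(n^2\varepsilon^{-8})$ exact evaluations and no other oracle. For three summands, every randomized algorithm needs $\exp(c\,\varepsilon^{-1/3})$ evaluations in dimension at most $1/\varepsilon$, even if single-summand problems are solved for free. For any fixed number of summands, $\exp(O(\varepsilon^{-6}))$ evaluations and single-summand problems suffice in any dimension. Exact solutions need not exist.

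**Keywords.** Equilibrium problem; Sum of pseudo-monotone bifunctions; Splitting algorithm; Oracle complexity.

**2020 Mathematics Subject Classification.** 90C33, 90C60, 47J25, 65K15.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $B(c,\rho)$ is the closed ball with center $c$ and radius $\rho$, and $K\subset H$ is nonempty, closed and convex. Given $f:K\times K\to\mathbb R$, the equilibrium problem $EP(f,K)$ [5, 12] asks for $x\in K$ with
$$f(x,y)\ge 0,\quad \forall y\in K. \tag{1.1}$$
Its solution set is written $S(f,K)$. A point $x\in K$ is an *$\varepsilon$-solution* if $f(x,\cdot)\ge-\varepsilon$ on $K$, and a *dual solution* if $f(\cdot,x)\le0$ on $K$. We call $f$ *pseudo-monotone* if $f(y,x)\le 0$ whenever $f(x,y)\ge0$. An operator $A$ is pseudo-monotone if the bifunction $\langle Ax,y-x\rangle$ is.

Unlike monotonicity, pseudo-monotonicity is destroyed by addition. Splitting algorithms for sums of bifunctions, such as those of Anh and Hai [2] and Duc and Le [11], therefore impose a monotonicity condition on the sum itself. Methods for non-monotone problems usually assume instead that a dual solution exists (see, e.g., [8, 9, 21]). Under that assumption, Anagnostides, Farina, Sandholm and Zhang [1] solved Lipschitz variational inequalities in $\mathbb R^n$ in polynomial time. Without any structure, the exponential lower bounds for Brouwer's problem apply [6, 15]. In infinite dimension, a Lipschitz problem on a ball may even have no $\varepsilon$-solution for small $\varepsilon$, as follows from [18].

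Djafari Rouhani and Mohebbi [10] recently obtained a strongly convergent method that uses neither monotonicity nor weak continuity. As applications, they single out sums of two or finitely many pseudo-monotone bifunctions, and the sum of a monotone and a pseudo-monotone one. However, their theorem requires a dual solution or bounded iterates, and such sums guarantee neither. On $[-1,1]$, the operators $-2$ and $2-x$ are pseudo-monotone and their sum has no dual solution. Example 3.2 below has no solution at all. This leaves the question whether pseudo-monotonicity of the summands is enough, by itself, to make the problem tractable.

We show that the answer is yes for two summands and no for three. Suppose that $K$ has diameter at most $D$, and that each summand is pseudo-monotone, zero on the diagonal, $L$-Lipschitz in each argument and convex in the second. Put $\Lambda=LD/\varepsilon$. The summands are accessed separately, evaluations are exact, and only oracle calls are counted.

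- For two summands, an $\varepsilon$-solution is found with $O(\Lambda^4\ln^3\Lambda)$ evaluations and single-summand subproblems. Each subproblem is solved in norm to an accuracy polynomial in $1/\Lambda$ (Theorem 3.5).
- For two summands in $\mathbb R^n$, $O(n^2\Lambda^8\ln^7(n\Lambda))$ evaluations alone suffice (Theorem 3.9).
- For three summands, $\exp(c\Lambda^{1/3})$ evaluations are necessary in dimension at most $\Lambda$, even if one summand is linear and monotone and subproblems are free (Theorem 3.12).
- For any fixed number of summands, $\exp(O(\Lambda^6))$ evaluations and subproblems suffice in every Hilbert space (Theorem 3.13).

To our knowledge, no polynomial bound was previously available even for the sum of a monotone and a pseudo-monotone operator.

The algorithm solves the two problems alternately on slowly shrinking balls. The key fact is that pseudo-monotonicity keeps consecutive steps almost opposite. Hence every run ends at an approximate solution for some combination $sf_1+(1-s)f_2$. These solutions can form an exponentially long curve, so we reach $s=1/2$ by bisecting between runs rather than by following the curve.

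Several ingredients come from elsewhere. Steps on balls in place of proximal steps were studied for minimization in [14]. Searching for an equilibrium through weights goes back to Negishi [19], and repeated bisection between trajectories is the edge tracking technique of dynamical systems [20]. Lemma 3.8 combines strict cuts, as in [1], with an inner cutting-plane search in the spirit of [7].

Section 2 fixes the assumptions and collects the tools. Section 3 presents the algorithm and proves the four theorems.

## 2. PRELIMINARIES

We assume that $\operatorname{diam}K\le D$ and $f=f_1+\dots+f_m$, where each $f_i$ satisfies the following conditions.

$B_1$: $f_i(x,x)=0$ and $f_i(x,\cdot)$ is convex for all $x\in K$.

$B_2$: $f_i$ is $L$-Lipschitz in each argument.

$B_3$: $f_i$ is pseudo-monotone.

Every Lipschitz pseudo-monotone operator on $K$ gives such a bifunction, for a suitable $L$. We always take $\Lambda=LD/\varepsilon\ge2$.

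There are two kinds of oracle calls. An *evaluation* of $f_i$ at $x$ reveals the convex function $f_i(x,\cdot)$; for a variational inequality it is supplied by the vector $A_ix$. A *subproblem of accuracy $\eta$* takes $i$, $c\in K$ and $\rho>0$, and returns a point of $K\cap B(c,\rho)$ within $\eta D$ of a solution of $EP(f_i,K\cap B(c,\rho))$. The set $K$ is known, and other computations are not counted.

**Lemma 2.1.** ([4]) *If $C\subset K$ is nonempty, closed and convex, then $S(f_i,C)$ is nonempty and convex, and it equals the set of dual solutions of $f_i$ on $C$.*

**Lemma 2.2.** *Let $c\in K$, $\rho>0$ and $x\in S(f_i,K\cap B(c,\rho))$. Then either $x\in S(f_i,K)$, or $d=(c-x)/\rho$ is a unit vector and there is $\mu\in(0,L]$ such that*
$$f_i(x,y)\ge\mu\langle d,y-x\rangle,\quad\forall y\in K. \tag{2.1}$$

*Proof.* Extend $f_i(x,\cdot)$ by $+\infty$ outside $K$. This function is minimized over $B(c,\rho)$ at $x$, and it is finite at the interior point $c$. The sum rule for subdifferentials [3] gives (2.1) with $\mu\ge0$, where $\mu=0$ unless $\|c-x\|=\rho$. If $\mu>0$, taking $y=c$ gives $\mu\le L$. $\square$

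**Lemma 2.3.** *Let $C\subset\mathbb R^n$ be a convex body.*

(i) ([13]) *A half-space whose boundary passes through the centroid of $C$ contains at most the fraction $1-1/e$ of its volume.*

(ii) ([16]) *After a translation, $\mathcal E\subset C\subset n\mathcal E$ for an ellipsoid $\mathcal E$ centered at $0$.*

**Lemma 2.4.** ([17]) *Given $q\ge2$ vectors in a Euclidean space and $\omega\in(0,1)$, there is a linear map $\Pi$ into a Euclidean space of dimension $O(\omega^{-2}\ln q)$ such that $|\langle\Pi x,\Pi y\rangle-\langle x,y\rangle|\le\omega\|x\|\|y\|$ for all $x,y$ among these vectors.*

A *Brouwer function* on $\{1,\dots,q\}^2$ is a map $h$ with values in $\{0,(\pm1,0),(0,\pm1)\}$ such that $z+h(z)$ always lies in the grid, and $\|h(z)-h(z')\|_\infty\le1$ whenever $\|z-z'\|_\infty\le1$. Such a function has a zero.

**Proposition 2.5.** ([6], Theorem 2.2) *There is $c>0$ such that, for large $q$, every randomized algorithm that finds a zero of each Brouwer function on $\{1,\dots,q\}^2$ makes at least $cq$ queries in expectation on one of them.*

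## 3. MAIN RESULTS

We begin with $m=2$. After rescaling, $D=L=1$ and $\varepsilon=1/\Lambda$. Set
$$\theta=\frac{\varepsilon}{11},\quad N=\Big\lceil \frac{6\ln(2/\theta)}{\theta^2}\Big\rceil,\quad \kappa=\frac{\ln(2/\theta)}{N^2},\quad r_k=2e^{-\kappa k^2},\quad \zeta=\frac{\kappa\theta}{8},\quad \eta=\frac{\zeta^2}{100}. \tag{3.1}$$
Then $r_0=2$, $r_N=\theta$ and $1/\eta=O(\Lambda^{11})$. Since $\kappa(2N+1)\le\theta^2/2$ and $r_k^2/r_{k-1}=e^{2\kappa}r_{k+1}$, we have
$$\frac{r_{N+1}}{r_N}\ge1-\frac{\theta^2}{2},\qquad \frac{r_k^2}{r_{k-1}}\ge r_{k+1}+8\zeta\quad(1\le k\le N). \tag{3.2}$$

The algorithm uses maps $T_i(c,\rho)\in K\cap B(c,\rho)$, $i=1,2$. To treat both oracles at once, we list the properties these maps need. We require sets $S_i^0\subset S_i^1\subset\dots\subset K$, and a set $\mathcal F_i$ of pairs $(x,d)$ with $x\in K$ and $\|d\|=1$, such that the following hold.

$P_1$: For $c\in K$ and $\rho\in[\eta,2]$, the point $T_i(c,\rho)$ is within $\eta$ of a point $x$ such that either $x\in S_i^0$, or $(x,d)\in\mathcal F_i$ for some $d$ with $\|c-x-\rho d\|\le\eta$.

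$P_2$: Let $j\ge0$, $(x,d)\in\mathcal F_i$ and $\langle d,w-x\rangle\ge\eta$. If $w\in S_i^j$, or if $(w,e)\in\mathcal F_i$ with $\langle e,x-w\rangle\ge\eta$, then $x$ is within $\eta$ of a point of $S_i^{j+1}$.

$P_3$: A segment with both endpoints in $S_i^j$ lies in $S_i^{j+1}$.

$P_4$: If $x\in S_i^{N+2}$, then $f_i(x,\cdot)\ge-\theta$. If $(x,d)\in\mathcal F_i$, then there is $\mu\in[0,2]$ with $f_i(x,y)\ge\mu\langle d,y-x\rangle-\theta$ for all $y\in K$.

One should think of $S_i^j$ as approximate solutions on $K$, whose quality decreases with $j$. A pair $(x,d)\in\mathcal F_i$ is an approximate solution on the part of $K$ where $\langle d,\cdot-x\rangle\ge0$.

Put $T_i(c,\rho)=c$ for $0\le\rho<\eta$. Fix $c_0\in K$, and let $p_1=T_1(c_0,2)$ and $p_2=T_2(p_1,2)$. The second alternative of $P_1$ is impossible for $\rho=2$, so $p_i$ is within $\eta$ of a point of $S_i^0$. We may therefore also require $T_i(p_i,\rho)=p_i$ for all $\rho$. Subscripts of $f,T,S,\mathcal F$ and $p$ are read modulo $2$.

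For $z\in K$, consider the possibly empty interval
$$I(z)=\{s\in[0,1]:\ sf_1(z,\cdot)+(1-s)f_2(z,\cdot)\ge-5\theta\text{ on }K\}.$$
Define *labels* by $\ell_N(z)=1$ if $I(z)$ meets $[\frac12,1]$, $\ell_N(z)=2$ otherwise, and
$$\ell_{k-1}(z)=\ell_k(T_k(z,r_k)),\quad 1\le k\le N. \tag{3.3}$$
A label costs at most $N$ values of the maps $T_i$ and two evaluations. To *bisect* a segment whose endpoints have different labels is to replace it by a half with the same property.

---

**Algorithm 1** The Alternating Ball Algorithm

**Initialization:** If $\ell_N(p_2)=1$, return $p_2$. Otherwise let $k\ge0$ be the least index with $\ell_k(p_1)\ne\ell_k(p_2)$. Bisect $[0,r_k]$ for the label $\rho\mapsto\ell_k(T_k(p_{k+1},\rho))$ until the endpoints satisfy $|\rho-\rho'|\le\eta$. Put $z=T_k(p_{k+1},\rho)$ and $z'=T_k(p_{k+1},\rho')$.

**Iterative Steps:** Bisect $[z,z']$ for the label $\ell_k$ until $\|z-z'\|\le\eta$. If $k=N$, return $z$. Otherwise increase $k$ by one, replace $z,z'$ by $T_k(z,r_k),T_k(z',r_k)$, and repeat.

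---

The analysis rests on one invariant. For $0\le k\le N$, let $G_k$ consist of $S_1^{k+2}\cup S_2^{k+2}$ together with all $x$ for which there are $d$, $w$ and $\rho\in[0,r_k]$ satisfying
$$(x,d)\in\mathcal F_k,\qquad\|w-x-\rho d\|\le2\zeta, \tag{3.4}$$
and one of the following conditions:

(a) $w\in S_{k+1}^{k+2}$;

(b) $(w,e)\in\mathcal F_{k+1}$ for some $e$ with $\langle e,x-w\rangle\ge r_{k+1}+2\zeta$.

A point of $K$ is *$k$-admissible* if it is within $\zeta$ of a point of $G_k$. A pair $(c,\rho)$ is a *$k$-input* if either $c=p_{k+1}$ and $0\le\rho\le r_k$, or $k\ge1$, $c$ is $(k-1)$-admissible and $\rho=r_k$. The next four statements assume $P_1$–$P_4$.

**Lemma 3.1.** *If $(c,\rho)$ is a $k$-input, then $T_k(c,\rho)$ is within $2\eta$ of a point of $G_k$.*

*Proof.* If $\rho<\eta$, then $T_k(c,\rho)=p_{k+1}$ and the claim holds. Otherwise take $x$ from $P_1$. It suffices to show that $x$ is within $\eta$ of a point of $G_k$, so we may assume that $(x,d)\in\mathcal F_k$ and $\|c-x-\rho d\|\le\eta$. Choose $\bar c$ within $\zeta$ of $c$, lying in $S_{k+1}^0$ or in $G_{k-1}$ according to the kind of input. Then
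$$\|\bar c-x-\rho d\|\le\zeta+\eta\le2\zeta. \tag{3.5}$$
If $\bar c\in S_{k+1}^{k+1}$, then $x\in G_k$ by (a) with $w=\bar c$. In the remaining cases $\rho=r_k$. If $\bar c\in S_k^{k+1}$, then $\langle d,\bar c-x\rangle\ge r_k-2\zeta\ge\eta$, and $P_2$ finishes the proof.

Otherwise the definition of $G_{k-1}$ provides $e$, $\bar w$ and $\bar\rho\in[0,r_{k-1}]$ with
$$(\bar c,e)\in\mathcal F_{k+1},\qquad\|\bar w-\bar c-\bar\rho e\|\le2\zeta. \tag{3.6}$$
Moreover, either $\bar w\in S_k^{k+1}$, or $(\bar w,\bar e)\in\mathcal F_k$ with $\langle\bar e,\bar c-\bar w\rangle\ge r_k+2\zeta$. In the latter case (3.5) gives $\langle\bar e,x-\bar w\rangle\ge\zeta-\eta\ge\eta$. In both cases $P_2$ finishes the proof unless $\langle d,\bar w-x\rangle<\eta$.

Assume this inequality. By (3.5) and (3.6), $\bar w-x$ is within $3\zeta+\eta$ of $\bar\rho e+r_kd$. Hence $-\bar\rho\langle e,d\rangle\ge r_k-4\zeta>0$, and so $-\langle e,d\rangle\ge(r_k-4\zeta)/r_{k-1}$. Now (3.5) and (3.2) yield
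$$\langle e,x-\bar c\rangle\ge-r_k\langle e,d\rangle-2\zeta\ge\frac{r_k^2}{r_{k-1}}-6\zeta\ge r_{k+1}+2\zeta.$$
Thus $x\in G_k$ by (b) with $w=\bar c$. $\square$

**Lemma 3.2.** *Let $(c,\rho)$ and $(c',\rho')$ be $k$-inputs with $\|c-c'\|+|\rho-\rho'|\le\eta$. Then every point of the segment joining $z=T_k(c,\rho)$ and $z'=T_k(c',\rho')$ is $k$-admissible.*

*Proof.* By Lemma 3.1 we may assume $\|z-z'\|>\zeta-2\eta$. Since $\|z-z'\|\le2\min\{\rho,\rho'\}+\eta$, both radii are at least $\eta$. Let $x,x'$ be the points given by $P_1$. Then $\|x-x'\|\ge\zeta/2$.

Suppose that the second alternative of $P_1$ holds for $x$. Then $\|x+\rho d-x'\|\le\rho+3\eta$. Squaring and using $\rho\le2$, we obtain
$$2\rho\langle d,x'-x\rangle\ge\zeta^2/4-6\rho\eta-9\eta^2\ge12\eta,$$
so $\langle d,x'-x\rangle\ge\eta$. The same holds with $x$ and $x'$ exchanged. By $P_2$, in every case each of $x,x'$ is within $\eta$ of a point of $S_k^1$. By $P_3$, every point of $[z,z']$ is within $2\eta$ of a point of $S_k^2\subset G_k$. $\square$

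**Lemma 3.3.** *If $z$ is $N$-admissible, then $I(z)\ne\emptyset$.*

*Proof.* Take $x\in G_N$ within $\zeta$ of $z$. If $x\in S_i^{N+2}$, then $f_i(z,\cdot)\ge-2\theta$ and we are done. Otherwise (3.4) holds, and $\|z-w\|\le\theta+3\zeta\le2\theta$. In case (a), $f_{N+1}(z,\cdot)\ge-3\theta$.

In case (b), (3.4) gives $-\rho\langle e,d\rangle\ge r_{N+1}$. By (3.2), $-\langle e,d\rangle\ge1-\theta^2/2$, that is, $\|d+e\|\le\theta$. By $P_4$ and $\langle e,x-w\rangle\ge0$, there are $\mu,\nu\in[0,2]$ such that, for all $y\in K$,
$$f_N(z,y)\ge\mu\langle d,y-x\rangle-2\theta,$$
$$f_{N+1}(z,y)\ge\nu\langle e,y-x\rangle-3\theta\ge-\nu\langle d,y-x\rangle-5\theta.$$
A convex combination of these inequalities cancels the linear terms. $\square$

**Proposition 3.4.** *Algorithm 1 is well defined and returns an $\varepsilon$-solution of $EP(f_1+f_2,K)$. It computes $O(\Lambda^2\ln^2\Lambda)$ labels and $O(\Lambda^4\ln^3\Lambda)$ values of the maps $T_i$.*

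*Proof.* By $P_4$, $1\in I(p_1)$ and $0\in I(p_2)$. If $\ell_N(p_2)=1$, then $\frac12\in I(p_2)$, and $p_2$ is a $10\theta$-solution. Otherwise $\ell_N(p_1)\ne\ell_N(p_2)$, so the initial index $k$ exists.

We claim that $\ell_k(T_k(p_{k+1},r_k))=\ell_k(p_k)$. For $k=0$ this follows from the definition of $p_2$. For $k\ge1$, (3.3), the minimality of $k$ and $T_k(p_k,r_k)=p_k$ give
$$\ell_k(T_k(p_{k+1},r_k))=\ell_{k-1}(p_{k+1})=\ell_{k-1}(p_k)=\ell_k(p_k).$$
Since $T_k(p_{k+1},0)=p_{k+1}$, the endpoints of $[0,r_k]$ have different labels.

By Lemma 3.2, (3.3) and induction, each iterative step starts with a segment of $k$-admissible points whose endpoints have different labels $\ell_k$. At the end, Lemma 3.3 gives $s\in I(z)$ and $s'\in I(z')$ with $\frac12$ between them. Since $\|z-z'\|\le\eta$, the combinations of $f_1(z,\cdot)$ and $f_2(z,\cdot)$ with weights $s$ and $s'$ are both at least $-5\theta-\eta$. Hence $f(z,\cdot)\ge-10\theta-2\eta\ge-\varepsilon$.

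Finding the initial index takes $O(N)$ labels. Each of the at most $N+2$ bisection searches takes $O(\ln(1/\eta))$ labels. $\square$

**Theorem 3.5.** *Let $H$ be any real Hilbert space, and let $f_1,f_2$ satisfy $B_1$–$B_3$. Algorithm 1 finds an $\varepsilon$-solution of $EP(f_1+f_2,K)$ with $O(\Lambda^2\ln^2\Lambda)$ evaluations and $O(\Lambda^4\ln^3\Lambda)$ subproblems of accuracy $c\Lambda^{-11}$. All constants are absolute.*

*Proof.* Let $T_i$ be the answer to the subproblem, reusing stored answers for repeated inputs. Put $S_i^j=S(f_i,K)$ for all $j$. Let $\mathcal F_i$ consist of the pairs satisfying (2.1) with some $\mu\in(0,1]$. Lemma 2.2 gives $P_1$, Lemma 2.1 gives $P_3$, and $P_4$ is immediate. The hypotheses of $P_2$ would give $f_i(x,w)>0$ and $f_i(w,x)\ge0$, contrary to $B_3$, so $P_2$ holds vacuously. Apply Proposition 3.4. $\square$

**Remark 3.6.** Suppose that each summand is strongly pseudo-monotone, meaning that $f_i(x,y)\ge0$ implies $f_i(y,x)\le-\sigma\|x-y\|^2$, with $0<\sigma\le1$. In a subproblem, a projected subgradient step with stepsize $h=\sigma\eta^2$ turns a squared error $\Delta$ into at most $(1-2h\sigma)\Delta+h^2$. Thus a number of evaluations polynomial in $\Lambda$ and $1/\sigma$ suffices, in any dimension.

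Without such a condition, a subproblem can be arbitrarily ill-conditioned. We next show that in $\mathbb R^n$ the properties $P_1$–$P_4$ can still be obtained, without approximating any solution in norm.

Work in the affine hull of $K$, and apply Lemma 2.3(ii). Stretch every semi-axis of $\mathcal E$ that is shorter than $D/n$ to length $D/n$. This preserves $B_1$–$B_3$ with the same $L$, and it preserves $\varepsilon$-solutions. The new diameter is at most $3D$, because the stretched coordinates of a vector in $2n\mathcal E$ have norm at most $2D$. After replacing $\Lambda$ by $3\Lambda$, we may thus assume
$$D=L=1,\qquad B(o,r_*)\subset K,\qquad r_*=1/(3n).$$

Fix $i$. Let $A(x)$ be the subgradient of least norm of $f_i(x,\cdot)$ at $x$, relative to $K$. By $B_1$ and $B_2$, it exists and $\|A(x)\|\le1$. Put $a(x)=A(x)/\|A(x)\|$, with $a(x)=0$ if $A(x)=0$. By $B_3$, $f_i(v,w)>0$ implies $f_i(w,v)<0$. Hence, for $v,w\in K$,
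$$\langle a(v),w-v\rangle>0\ \Longrightarrow\ \langle a(w),w-v\rangle>0, \tag{3.7}$$
and in that case $a(w)$ is a unit vector. For $\delta>0$, we say that $y$ *$\delta$-beats* a point $x\in K$ if $B(y,\delta)\subset K$ and
$$\langle a(v),x-v\rangle\ge\delta,\quad\forall v\in B(y,\delta).$$
This property persists when $\delta$ decreases.

**Lemma 3.7.** *Let $x,x',y\in K$ and $t,\gamma\in(0,1)$.*

(i) *If $y$ $\delta$-beats $x$, then $x+t(y-x)$ $(t\delta/4)$-beats $x$.*

(ii) *If $y$ $\delta$-beats a point of $[x,x']$, then one endpoint, say $x$, is $(\delta/100)$-beaten by a point within $\delta$ of $(x+y)/2$.*

(iii) *If $f_i(x,y)<-\gamma$, then $x$ is $(r_*\gamma^2/16)$-beaten by $x+\frac\gamma4(y_1-x)$ for some $y_1$ with $\|y_1-y\|\le\gamma/4$.*

*Proof.* (i) Put $\delta'=t\delta/4$, and let $w\in B(x+t(y-x),\delta')$. This ball lies in $K$ by convexity. Set $\bar x=x-\delta'a(w)$ and $v=\bar x+(w-\bar x)/t$. Then $\|v-y\|\le\delta/2$, so $\langle a(v),\bar x-v\rangle\ge\delta-\delta'>0$. Both $w-v$ and $\bar x-w$ are positive multiples of $\bar x-v$. By (3.7), $\langle a(w),\bar x-w\rangle>0$, which gives $\langle a(w),x-w\rangle>\delta'$.

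(ii) Let $V=\{v\in B(y,\delta/8):\langle a(v),x-v\rangle\ge\delta\}$, and define $V'$ in the same way with $x'$. These two sets cover $B(y,\delta/8)$. If the closed convex hull of $V'$ does not contain $B(y,\delta/24)$, separation gives a unit vector $u$ with $\langle u,\cdot-y\rangle<\delta/24$ on $V'$. Then $V\supset B(y+\delta u/12,\delta/24)$. So, after exchanging $x$ and $x'$ if necessary, the closed convex hull of $V$ contains a ball $B(y_0,\delta/24)$.

Put $w_0=(x+y_0)/2$, and let $w\in B(w_0,\delta/100)\subset K$. For $v\in V$,
$$\langle a(v),w-v\rangle\ge\delta/2-\delta/8-\delta/100>0.$$
By (3.7), $\langle a(w),w-v\rangle>0$ on $V$, and therefore $\langle a(w),w-y_0\rangle\ge\delta/24$. Since $x-w=(w-y_0)+2(w_0-w)$, we get $\langle a(w),x-w\rangle\ge\delta/24-\delta/50\ge\delta/100$.

(iii) Take $t=\gamma/4$ and $y_1=(1-t)y+to$. Each $v\in B(x+t(y_1-x),t^2r_*)$ has the form $x+t(y'-x)$ with $y'\in K$ and $\|y'-y\|\le t$. By $B_2$,
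$$\langle A(v),y'-v\rangle\le f_i(v,y')<-\gamma+2t=-2t.$$
Since $\|A(v)\|\le1$ and $x-v=-\frac t{1-t}(y'-v)$, it follows that $\langle a(v),x-v\rangle\ge2t^2\ge t^2r_*$. $\square$

**Lemma 3.8.** *Let $C\subset K$ be a convex body and $0<\delta\le\frac12$. With $O(n^2\ln^2(1/\delta))$ evaluations one can find $x\in C$ that is not $\delta$-beaten by any $y$ with $B(y,\delta)\subset C$.*

*Proof.* We first describe a test of a point $x\in C$. Start with $Y=C$. In each round, let $y$ be the centroid of $Y$ and put $v=x+\frac\delta2(y-x)$.

- If $a(v)=0$, accept $x$.
- If $\langle a(v),x-y\rangle\ge\delta/4$, reject $x$ and report $v$.
- Otherwise intersect $Y$ with $\{u:\langle a(v),y-u\rangle\ge0\}$.

Accept $x$ if it is not rejected in $\lceil3n\ln(4/\delta)\rceil$ rounds.

Suppose that $y^*$ $\delta$-beats $x$ and $B(y^*,\delta)\subset C$. For $u\in B(y^*,\delta)$ we have $\langle a(u),v-u\rangle\ge\delta/2$. By (3.7), $a(v)\ne0$ and $\langle a(v),v-y^*\rangle\ge\delta$. Hence $\langle a(v),x-u\rangle\ge\delta/4$ on $B(y^*,\delta/4)$, so this ball stays in $Y$ until $x$ is rejected. Its volume is at least $(\delta/4)^n\operatorname{vol}C$. By Lemma 2.3(i), $x$ must be rejected. Thus every accepted point has the required property.

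Now start with $X=C$ and test its centroid $x$. After a rejection, intersect $X$ with $\{u:\langle a(v),x-u\rangle\ge0\}$ and repeat. Let $p\in S(f_i,C)$. By Lemma 2.1, $\langle a(v),v-p\rangle\ge0$, so $\langle a(v),x-p\rangle\ge\delta^2/8$ at each rejection. Therefore $X$ always contains $p+\frac{\delta^2}8(C-p)$. By Lemma 2.3(i), a point is accepted after $O(n\ln(1/\delta))$ tests. $\square$

**Theorem 3.9.** *Let $H=\mathbb R^n$, and let $f_1,f_2$ satisfy $B_1$–$B_3$. Algorithm 1 can be implemented deterministically so that it finds an $\varepsilon$-solution of $EP(f_1+f_2,K)$ with $O(n^2\Lambda^8\ln^7(n\Lambda))$ evaluations and no other oracle calls.*

*Proof.* Put
$$\gamma=\eta^2,\qquad\tau=\gamma^2/8,\qquad\delta_j=\frac{r_*\gamma^2}{16}\Big(\frac{400}\tau\Big)^{j-N-2}.$$
Let $S_i^j$ be the set of points of $K$ that are not $\delta_j$-beaten by any point. Let $\mathcal F_i$ consist of the pairs $(x,d)$, with $x\in K$ and $\|d\|=1$, such that $x+\frac\eta2d\in K$ and no $y$ with $\langle d,y-x\rangle\ge\tau$ $\delta_0$-beats $x$. Property $P_3$ follows from Lemma 3.7(ii).

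*Property $P_1$.* Put $t=\eta\tau/2$ and $\delta=t\delta_0/4$. Let $T_i(c,\rho)=x$ be the point given by Lemma 3.8 for $C=K\cap B(c,\rho)$, and let $\sigma=\|c-x\|$. If $y$ $\delta_0$-beats $x$, then $w=x+t(y-x)$ $\delta$-beats $x$ by Lemma 3.7(i). Consequently
$$\|w-c\|>\rho-\delta. \tag{3.8}$$
If $\sigma\le\rho-\eta/2$, this is impossible, so $x\in S_i^0$.

Otherwise $\sigma\ge\eta/2$, and $d=(c-x)/\sigma$ satisfies $x+\frac\eta2d\in K$ and $\|c-x-\rho d\|\le\eta$. If $\langle d,y-x\rangle\ge\tau$, then
$$\|w-c\|^2\le\sigma^2-2t\sigma\tau+t^2\le\sigma^2-t\sigma\tau.$$
Thus $\|w-c\|\le\sigma-t\tau/2\le\rho-\delta$, contrary to (3.8). Hence $(x,d)\in\mathcal F_i$.

*Property $P_2$.* We show that $\bar x=x+\eta(w-x)$ lies in $S_i^{j+1}$. Suppose that it is $\delta_{j+1}$-beaten; in particular, $\delta_{j+1}\le1$. Apply Lemma 3.7(i) with $t=\tau$, and then Lemma 3.7(ii). We obtain a point $u$ that either $\delta_j$-beats $x$ and is within $\tau$ of $(x+\bar x)/2$, or $\delta_j$-beats $w$ and is within $\tau$ of $(w+\bar x)/2$.

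In the first case $\langle d,u-x\rangle\ge\eta^2/2-\tau\ge\tau$, contrary to $(x,d)\in\mathcal F_i$. The second case is impossible if $w\in S_i^j$. It is also impossible if $(w,e)\in\mathcal F_i$ and $\langle e,x-w\rangle\ge\eta$, since then $\langle e,u-w\rangle\ge(1-\eta)\eta/2-\tau\ge\tau$.

*Property $P_4$.* If $x\in S_i^{N+2}$, Lemma 3.7(iii) gives $f_i(x,\cdot)\ge-\gamma\ge-\theta$. Let $(x,d)\in\mathcal F_i$. The same lemma gives $f_i(x,y)\ge-\gamma$ whenever $\langle d,y-x\rangle\ge\gamma$, because $\frac\gamma4\cdot\frac{3\gamma}4\ge\tau$. The point $y_0=x+\frac\eta2d$ satisfies this constraint strictly. Hence there is a Lagrange multiplier $\mu\ge0$ with
$$f_i(x,y)\ge\mu(\langle d,y-x\rangle-\gamma)-\gamma,\quad\forall y\in K.$$
Taking $y=y_0$ shows that $\mu\le(\eta/2+\gamma)/(\eta/2-\gamma)\le2$. Since $3\gamma\le\theta$, $P_4$ follows.

Finally, $\ln(1/\delta)=O(\Lambda^2\ln^2(n\Lambda))$. Lemma 3.8 and Proposition 3.4 give the stated bound. $\square$

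We turn to three summands, and drop the normalization and the parameters used so far. The plan is to construct a pair of operators whose weighted sums can nearly vanish only along an exponentially long chain of points. Two copies of the chain form a grid, on which we place a Brouwer function.

Let $b$ be a large integer, and put
$$Q=2^b,\quad R=2\sqrt b,\quad\beta=100b,\quad\varepsilon=10^{-3},\quad\omega=10^{-4}/b.$$
Identify $k\in\{0,\dots,Q-1\}$ with its binary string of length $b$. Take orthonormal vectors $e_s$ indexed by the binary strings of length at most $b$. Let $\xi_k$, respectively $\chi_k$, be the sum of the $e_s$ over the prefixes $s$ of $k$ that are followed in $k$ by $0$, respectively by $1$. Then $\langle\xi_j,\chi_k\rangle$ equals $1$ if $j<k$ and $0$ otherwise.

Apply Lemma 2.4 to all $\xi_k,\chi_k,e_k$. Let $E$ be the product of three copies of the target space, so that $\dim E=O(b^3)$. Define
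$$v_k=(\Pi\xi_k,\Pi\chi_k,\Pi e_k),\qquad u_k=(0,0,\Pi e_k),\qquad U(x_1,x_2,x_3)=(x_2,-x_1,x_3).$$
The map $U$ is a monotone linear isometry, and $\|u_k\|\le\|v_k\|\le R$. With $\mathbf 1$ denoting an indicator, we have
$$|\langle Uv_j,v_k\rangle-(1-2\cdot\mathbf 1_{j<k})|\le\varepsilon,\qquad\langle u_j,v_k\rangle=\langle u_j,u_k\rangle,\qquad|\langle u_j,u_k\rangle-\mathbf 1_{j=k}|\le\omega. \tag{3.9}$$

Put $\varphi_j(x)=1-\langle Uv_j,x\rangle$ and $j(s)=\max\{0,\lfloor s\rfloor\}$. For $-\infty<t\le Q$, let
$$\Phi_t(x)=\int_t^Q\exp\big(\beta\varphi_{j(s)}(x)\big)\,ds.$$
There is a unique $t(x)$ with $\Phi_{t(x)}(x)=1$, and it depends continuously on $x$. Let $\lambda_j(x)$ be the contribution of $\{s:j(s)=j\}$ to this integral. Put
$$k(x)=j(t(x)),\qquad g(x)=\sum_j\lambda_j(x)v_j.$$
The weights $\lambda_j$ are nonnegative and sum to one. For $k=k(x)$, they satisfy
$$\lambda_j=0\ \ (j<k),\qquad\lambda_j=e^{\beta\varphi_j(x)}\ \ (k<j<Q),\qquad\lambda_k\le e^{\beta\varphi_k(x)}\ \text{ if }k\ge1. \tag{3.10}$$

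**Lemma 3.10.** *The operator $-Ug$ is pseudo-monotone on $E$, and $g$ is $2\beta R^2$-Lipschitz.*

*Proof.* For $j\ge1$, the set $\{x:k(x)<j\}=\{x:\Phi_j(x)<1\}$ is convex. So every segment splits into finitely many intervals on which $k(x)$ is constant. Traverse one of them at unit speed. By (3.10), $|\lambda_j'|\le\beta R\lambda_j$ for $j>k$. Since $\lambda_k=1-\sum_{j>k}\lambda_j$, we get $\sum_j|\lambda_j'|\le2\beta R$. This proves the Lipschitz bound.

The convex function $\Phi_{t(x)}$ has gradient $-\beta Ug(x)$ at $x$. Thus $\langle-Ug(x),y-x\rangle>0$ implies $\Phi_{t(x)}(y)>1$, that is, $t(y)>t(x)$. This cannot also hold with $x$ and $y$ exchanged, so $\langle-Ug(y),y-x\rangle\ge0$.

By (3.9), $\langle Uv_{Q-1},g(x)\rangle\ge1-\varepsilon$, so $g(x)\ne0$. If $\langle-Ug(x),y-x\rangle=0$, apply the preceding conclusion to $y-sUg(x)$ and let $s\downarrow0$. $\square$

Let $\psi_j(x)$ be the projection of $100\langle u_j,x\rangle-21$ onto $[0,1]$.

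**Lemma 3.11.** *Suppose that $\alpha\in[\frac12,2]$ and $\|x-\alpha g(x)\|\le\varepsilon/R$. Let $k=k(x)$.*

(i) *If $\alpha=\frac12$, then $k=Q-1$. If $\alpha=2$, then $k=0$.*

(ii) *We have $\psi_j(x)=0$ for $j\notin\{k,k+1\}$, and $\psi_j(x)=1$ for some $j\in\{k,k+1\}$.*

*Proof.* Put $W_j=\sum_{l>j}\lambda_l$, with $\lambda_Q=W_Q=0$. By (3.9),
$$|\varphi_j(x)-1+\alpha(1-2W_j)|\le3\varepsilon,\qquad|\langle u_j,x\rangle-\alpha\lambda_j|\le3\varepsilon. \tag{3.11}$$
Suppose that $k<Q-1$. Then $\varphi_{k+1}(x)\le0$ by (3.10), so $\alpha\ge1-3\varepsilon$. This proves the first assertion of (i). Moreover, for $j\ge k+2$, (3.11) gives
$$\varphi_j(x)\le\varphi_j(x)-\varphi_{k+1}(x)\le-(\lambda_{k+2}+\dots+\lambda_j)+6\varepsilon.$$
The indices $j\ge k+2$ for which the sum in parentheses is below $0.05$ have total weight below $0.05$. For the other such indices, $\varphi_j(x)\le-0.04$, so their total weight is at most $2^be^{-4b}\le0.05$. Hence
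$$W_{k+1}\le0.1,\qquad\lambda_k+\lambda_{k+1}\ge0.9. \tag{3.12}$$
These inequalities are trivial for $k=Q-1$.

By (3.11) and (3.12), $\langle u_j,x\rangle\le0.203$ for $j\notin\{k,k+1\}$, while $\langle u_j,x\rangle\ge0.222$ for some $j\in\{k,k+1\}$. This proves (ii).

Finally, let $\alpha=2$ and $k\ge1$. By (3.11), $\varphi_j(x)\le-\frac12$ whenever $W_j\le0.11$. So (3.10) and (3.12) give $\lambda_{k+1}\le e^{-50}$. Then $W_k\le0.11$, and in turn $\lambda_k\le e^{-50}$. This contradicts (3.12). $\square$

**Theorem 3.12.** *There is $c>0$ with the following property. For every sufficiently large $\Lambda$, there are a ball $K\subset\mathbb R^n$ with $n\le\Lambda$ and a family of triples $f_i(z,z')=\langle A_iz,z'-z\rangle$, $i=1,2,3$, satisfying $B_1$–$B_3$ with $LD/\varepsilon\le\Lambda$, in which $A_3$ is linear and monotone. Every randomized algorithm that finds an $\varepsilon$-solution of $EP(f_1+f_2+f_3,K)$ for each triple makes at least $\exp(c\Lambda^{1/3})$ evaluations in expectation on one of them. This remains true if an oracle supplies exact solutions of all subproblems for free.*

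*Proof.* Let $h$ be a Brouwer function on $\{1,\dots,q\}^2$, where $q=Q/8$. Extend it to $[1,q]^2$ by bilinear interpolation on each unit square. Each component $h_i$ is 1-Lipschitz in each variable. On a unit square with no zero at a corner, $|h_1|+|h_2|=1$, since no two corner values are opposite.

Let $\pi(j)$ be the projection of $1+(j-1)/8$ onto $[1,q]$. For $i=1,2$, define
$$Z_i=\{(j_1,j_2)\in\{0,\dots,Q-1\}^2:\ h_i(\pi(j_1),\pi(j_2))<0\ \text{ or }\ j_i=Q-1\}.$$
The boundary condition on $h$ shows that $h_i(\pi(j_1),\pi(j_2))\le0$ on $Z_i$, and that $Z_i$ has no point with $j_i\le1$. Off $Z_i$, this value is nonnegative.

Let $K=B(0,4R)\subset E\times E$. For $z=(x,y)$, put
$$\alpha_i(z)=\frac12+\frac32\max_{(j,l)\in Z_i}\min\{\psi_j(x),\psi_l(y)\}\in[\tfrac12,2],$$
$$A_1z=(-\alpha_1(z)Ug(x),0),\qquad A_2z=(0,-\alpha_2(z)Ug(y)),\qquad A_3z=(Ux,Uy).$$
Positive scalar factors preserve pseudo-monotonicity, so Lemma 3.10 gives $B_3$. On $K$ the operators have norm $O(\sqrt b)$ and Lipschitz constant $O(b^2)$. Hence $L=O(b^{5/2})$, and both $LD/\varepsilon$ and the dimension are $O(b^3)$.

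*An $\varepsilon$-solution locates a zero of $h$.* Let $z=(x,y)$ be an $\varepsilon$-solution. Put $\bar z=(\alpha_1(z)g(x),\alpha_2(z)g(y))$, so that $\|\bar z\|\le3R$. The sum of the three operators at $z$ is $F=A_3(z-\bar z)$. Since $A_3$ is a monotone isometry,
$$\varepsilon\ge\langle F,z\rangle+4R\|F\|\ge\langle F,\bar z\rangle+4R\|F\|\ge R\|z-\bar z\|.$$
Thus Lemma 3.11 applies to both $x$ and $y$. Let $k=k(x)$ and $l=k(y)$, and let $\Gamma$ be the set of grid points in $\{k,k+1\}\times\{l,l+1\}$.

If $\Gamma\subset Z_1$, then $\alpha_1(z)=2$, so $k=0$. This is impossible, because $Z_1$ has no point with first coordinate $0$. If $\Gamma\cap Z_1=\emptyset$, then $\alpha_1(z)=\frac12$, so $k=Q-1$ and $(k,l)\in Z_1$, again a contradiction. Hence $\Gamma$ meets both $Z_1$ and its complement. The same holds for $Z_2$.

Each $h_i$ varies by at most $\frac14$ over the image of $\Gamma$ under $\pi$. Therefore $|h_1|+|h_2|\le\frac12$ at $(\pi(k),\pi(l))$. A corner of a unit square containing this point is a zero of $h$, and four queries find it.

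*The oracles can be simulated with few queries to $h$.* The solution set of $A_i$ on any convex set is unchanged by the positive factor $\alpha_i$. So subproblems can be answered without querying $h$.

Suppose that $\|x\|\le4R$ and that $\psi_j(x)>0$ for exactly $\nu$ indices $j$. Summing $\langle u_j,x\rangle>\frac15$ over them and using (3.9), we get $\nu^2/25\le64b(\nu+\omega\nu^2)$. Hence $\nu\le2000b$. An evaluation therefore needs $O(b^2)$ membership tests for $Z_i$, each costing at most four queries.

By Proposition 2.5, the worst-case expected number of evaluations is at least a constant multiple of $2^b/b^2$. It remains to take $b=\lfloor c'\Lambda^{1/3}\rfloor$ with a small absolute constant $c'>0$. $\square$

This lower bound has the right form, up to the power of $\Lambda$ in the exponent.

**Theorem 3.13.** *Let $H$ be any real Hilbert space, and let $f_1,\dots,f_m$, $m\ge2$, satisfy $B_1$–$B_3$. Then $EP(f_1+\dots+f_m,K)$ has an $\varepsilon$-solution. One can be found with $\exp(O((m\Lambda)^6\ln m))$ evaluations and subproblems of accuracy $c(m\Lambda)^{-6}$.*

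*Proof.* Normalize $D=L=1$, and put $\delta=\varepsilon/(2m)$, $t=\delta^2/2$ and $\rho=\varepsilon t/(2m)$. Build a tree of depth $\lceil2/\rho^2\rceil+1$ with root $x_0\in K$. The children of a node $x$ are $x+t(x_0-x)$ and the answers to the $m$ subproblems with center $x$, radius $\rho$ and accuracy $\rho^2/6$. Evaluate all summands at all nodes. It suffices to show that some node is an $\varepsilon$-solution.

Suppose not, and choose for each node $x$ a point $y_x\in K$ with $f(x,y_x)<-\varepsilon$. Let $C$ be the convex hull of all these points and all the nodes. It is compact, so Ky Fan's inequality [12] gives $p\in C$ with
$$f(p,y)+\frac\varepsilon2\langle p-x_0,y-p\rangle\ge0,\quad\forall y\in C. \tag{3.13}$$
Every node satisfies $\|x-p\|>\delta$, since otherwise $f(x,y_x)\ge-\varepsilon/2-m\delta=-\varepsilon$.

Let $x$ be a node that is not a leaf. If $\langle p-x_0,x-p\rangle\ge-t$, then $\langle x-x_0,x-p\rangle\ge t$. The first child $x'$ then satisfies $\|x'-p\|^2\le\|x-p\|^2-t^2$.

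Otherwise (3.13) gives $f_i(p,x)>\rho$ for some $i$. Let $\bar x$ be the exact solution approximated by the corresponding child $x'$. Then $f_i(p,\bar x)>0$, so $f_i(\bar x,p)<0$. By Lemma 2.2, $\|x-\bar x\|=\rho$ and $\langle x-\bar x,p-\bar x\rangle<0$. Hence $\|\bar x-p\|^2\le\|x-p\|^2-\rho^2$, and so $\|x'-p\|^2\le\|x-p\|^2-\rho^2/2$.

Since $t\ge\rho$, the squared distance to $p$ drops by at least $\rho^2/2$ at every level along some branch. It starts at no more than $1$, which contradicts the choice of depth. $\square$

The first of our two examples describes a class covered by the polynomial bounds. The second shows why all our results concern $\varepsilon$-solutions.

**Example 3.1.** Let $M$ be a monotone Lipschitz operator and $\phi$ a convex Lipschitz function on a bounded set $K$. Let $u\ge0$ be convex and $v\ge1$ concave, both with Lipschitz gradients. The ratio $u/v$ is pseudoconvex, so its gradient is pseudo-monotone. Theorem 3.5, and in finite dimension Theorem 3.9, apply to
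$$f_1(x,y)=\langle Mx,y-x\rangle+\phi(y)-\phi(x),\qquad f_2(x,y)=\alpha(x)\langle\nabla(u/v)(x),y-x\rangle$$
for every positive Lipschitz function $\alpha$. No relation between the two summands is needed.

**Example 3.2.** Let $H=\ell^2$ and $K=\{x:x_k\ge0,\ \sum_kx_k\le1\}$. Put $u=(1/k)_{k\ge1}$ and $v=(1/k^2)_{k\ge1}$, and define
$$A_1x=v-u,\qquad A_2x=(\tfrac12+\|x\|)u.$$
The first operator is constant, and the second is Lipschitz and pseudo-monotone. A solution $x$ for their sum would minimize $\langle v-su,\cdot\rangle$ over $K$, where $s=\frac12-\|x\|$.

If $s\le0$, the only minimizer is $0$, which forces $s=\frac12$. If $s>0$, the numbers $k^{-2}-sk^{-1}$ have a negative minimum, attained at no more than two indices. Every minimizer then has norm at least $1/\sqrt2$, which forces $s<0$. Hence the problem has no solution, although Algorithm 1 finds an $\varepsilon$-solution for every $\varepsilon>0$.
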